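# Identification of Mediation Effects for Longitudinal Processes: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal mediation analysis splits a treatment effect into a part carried by an intermediate variable and a remainder. Zeng, Rosenbaum, Alberts, Archie and Li (2021, Theorem 1) state that both parts are nonparametrically identified when the mediator and outcome are smooth stochastic processes. We show that this theorem is false as printed: two models satisfy its assumptions and generate the same data, but have different indirect effects. We then prove its total effect formula under the original ignorability assumption. We prove its mediation formula after replacing sequential ignorability by the mean independence on which the original proof relies. The argument rests on one two-sided inequality. It needs no step functions, approximation rates or densities on path space, and its smoothness conditions are weaker than the original ones.

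## 1. Introduction

A treatment $Z$ may act on an outcome $Y$ directly or through a mediator $M$. Robins and Greenland (1992) and Pearl (2001) defined the two effects through potential outcomes, and Pearl expressed them by the mediation formula. Imai, Keele and Yamamoto (2010) derived this formula under sequential ignorability, and noted that mean independence between potential outcomes and the mediator suffices.

In longitudinal studies the mediator is a trajectory. Zeng et al. (2021) treat sparse, irregular measurements as noisy readings of smooth processes and extend the formula to that setting. Their proof replaces paths by step functions, applies conditional independence along a grid, tracks the approximation error and takes a limit. Le Bourdonnec, Valeri and Proust-Lima (2025) assume independence from the whole mediator history and carry out the classical calculation with a density for that history.

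This setting raises two difficulties. First, the assumption of Zeng et al. compares only simultaneous increments of the mediator and outcome, so it misses confounding that acts with a delay. Second, ignorability is assumed for each fixed path, whereas the estimands evaluate potential outcomes at a random path. The classical calculation passes from one to the other by conditioning on $M=m$. For a discrete mediator this is immediate, but when individual paths have probability zero it needs proof and can fail.

In this paper, we show that the first difficulty rules out any proof of the printed theorem (Section 2 and Proposition 1). We repair the assumption and recover all the original conclusions (Section 3). The proof keeps the outline of Imai et al. (2010) and resolves the second difficulty with McShane's (1934) formula, which writes a Lipschitz function as an infimum. Substitution of a random argument into a conditional expectation is a classical subject (e.g., Dynkin and Evstigneev, 1976), and the use of continuity to select versions in causal formulas follows Gill and Robins (2001). Our contributions are the counterexample and the short argument.

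## 2. Motivating Example: Early Mediator, Late Outcome

Time runs over $[0,1]$ and there are no covariates. Let $Z\sim\mathrm{Bernoulli}(1/2)$ and $U\sim\mathrm{Bernoulli}(1/3)$ be independent, and set $W_0=U$, $W_1=1-U$. Choose smooth functions $a$ and $b$ such that

- $a$ is positive on $(0,1/2)$, is zero elsewhere, and has integral $1$;
- $b$ is zero on $[0,1/2]$, and $b(1)=1$.

Under treatment $z$, the mediator at time $s$ is $M^s(z)=W_z\,a(s)$. Consider two models for the outcome under treatment $z$ and mediator path $m$:

$$
\text{(I)}\quad Y^s(z,m)=b(s)\int_0^s m(u)\,du,
\qquad\qquad
\text{(II)}\quad Y^s(z,m)=b(s)\,W_z .
$$

In both models the realized processes are $M^s=W_Z\,a(s)$ and $Y^s=W_Z\,b(s)$, so no amount of data can distinguish them. The total effect at time $1$ is $E(W_1-W_0)=1/3$. In Model I all of it passes through the mediator. In Model II none of it does, because the outcome does not depend on $m$.

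## 3. Causal Mediation Framework

### 3.1. Setup and Causal Estimands

We omit the unit index. Let $Z\in\{0,1\}$ be the treatment, and let $\mathbf X^s$ and $\mathbf M^s$ be the covariate and mediator histories up to time $s\in[0,T]$. Fix a target time $t$ and abbreviate

$$
X=\mathbf X^t,\qquad M(z)=\mathbf M^t(z),\qquad Y(z,m)=Y^t(z,m).
$$

The realized values are $M=M(Z)$ and $Y=Y(Z,M)$. As in the original theorem, identification refers to the joint law of $(Z,X,M,Y)$. Write $F_X$ for the law of $X$, and $F_z(\cdot\mid x)$ for the law of $M$ given $Z=z$ and $X=x$.

Put $\mu_{zz'}=E\{Y(z,M(z'))\}$. The total effect (TE), average causal mediation effect (ACME) and average natural direct effect (ANDE) are

$$
\tau^t_{\rm TE}=\mu_{11}-\mu_{00},\qquad
\tau^t_{\rm ACME}(z)=\mu_{z1}-\mu_{z0},\qquad
\tau^t_{\rm ANDE}(z)=\mu_{1z}-\mu_{0z}.
$$

### 3.2. Identification assumptions

We use three regularity conditions. Here $\|\cdot\|$ is the supremum norm on $C[0,t]$.

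- **(R1)** Mediator paths are continuous. For some constant $A$, almost surely $|Y(z,m)-Y(z,m')|\le A\|m-m'\|$ for all $z,m,m'$.
- **(R2)** Each $Y(z,m)$ and $Y(z,M(z'))$ is integrable, and $0<P(Z=1\mid X)<1$ almost surely.
- **(R3)** For $F_X$-almost every $x$, the laws $F_0(\cdot\mid x)$ and $F_1(\cdot\mid x)$ have the same support.

Zeng et al. require Lipschitz paths and outcomes that are Lipschitz in the $L^2$ norm. These imply (R1), which also covers concurrent effects of the form $\gamma\,m(t)$. They leave integrability and overlap implicit. Conditions (R2) and (R3) make these explicit, so that the observed law determines the terms in their formulas.

The two causal assumptions of Zeng et al. are as follows.

**Assumption 1 (Ignorability).** For all $s$ and $m$,

$$
\{\mathbf Y^s(1,m),\mathbf Y^s(0,m),\mathbf M^s(1),\mathbf M^s(0)\}\perp\!\!\!\perp Z\mid \mathbf X^s ,
$$

where $\mathbf Y^s(z,m)$ is the potential outcome history.

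**Assumption 2 (Sequential ignorability, as printed).** For some $\varepsilon>0$, all $z,z',m$, and all $0\le s<s+\Delta\le T$ with $\Delta<\varepsilon$,

$$
\{Y^{s+\Delta}(z,m)-Y^s(z,m)\}\perp\!\!\!\perp\{M^{s+\Delta}(z')-M^s(z')\}\mid Z,\mathbf X^s,\mathbf M^s .
$$

**Proposition 1.** *Models I and II satisfy Assumptions 1 and 2, conditions (R1)–(R3), and the regularity conditions of Zeng et al. (2021). These hypotheses therefore identify neither the ACME nor the ANDE.*

The verification is in Appendix A.2. Assumption 2 is meant to exclude unmeasured mediator–outcome confounding, yet it admits the confounder $U$ of Model II. The following version expresses the intended restriction: the mediator carries no information about the mean potential outcome, either at baseline or over any short interval.

**Assumption 2\* (Sequential mean ignorability).** For some $\varepsilon>0$, all $z,m$, and all $0\le s<s+\Delta\le t$ with $\Delta<\varepsilon$,

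$$
\begin{aligned}
E\{Y(z,m)\mid Z,X,\mathbf M^0\}&=E\{Y(z,m)\mid Z,X\},\\
E\{Y(z,m)\mid Z,X,\mathbf M^{s+\Delta}\}&=E\{Y(z,m)\mid Z,X,\mathbf M^s\}.
\end{aligned}
$$

Chaining finitely many of these equalities from $0$ to $t$ gives

$$
E\{Y(z,m)\mid Z,X,M\}=E\{Y(z,m)\mid Z,X\}. \tag{3.1}
$$

Conversely, (3.1) implies Assumption 2\* by the tower property. Equation (3.1) is the mean version of the condition of Imai et al. (2010). The original proof asserts its grid version, immediately after listing the independences between increments, and the remainder of that proof depends on it. Model II shows that this step does not follow from Assumption 2.

**Theorem 1.** *Suppose that Assumption 1, (R1) and (R2) hold.*

*(a) The total effect is*

$$
\tau^t_{\rm TE}=\int\{E(Y\mid Z=1,X=x)-E(Y\mid Z=0,X=x)\}\,F_X(dx).
$$

*(b) Suppose also that Assumption 2\* and (R3) hold. Then $E(Y\mid Z=z,X=x,M=m)$ has a version continuous in $m$, and for every such version*

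$$
\tau^t_{\rm ACME}(z)=\iint E(Y\mid Z=z,X=x,M=m)\,\{F_1(dm\mid x)-F_0(dm\mid x)\}\,F_X(dx).
$$

*Hence $\tau^t_{\rm ANDE}(z)=\tau^t_{\rm TE}-\tau^t_{\rm ACME}(1-z)$ is identified too. If $F_0(\cdot\mid x)$ and $F_1(\cdot\mid x)$ are mutually absolutely continuous for almost every $x$, any version may be used.*

The proof is in Appendix A.1. The formulas are those of Zeng et al., so estimation still calls for one outcome regression and one model for the mediator process.

## 4. Discussion

The correction changes the assumption under which the estimates of Zeng et al. have a causal meaning, but not the estimators. An analyst must exclude confounders that affect the mediator at one time and the outcome at another, as well as those that affect both at once.

Condition (R1) cannot simply be dropped. Let $M(0)$ and $M(1)$ be constant paths with independent uniform levels, let $Z$ be an independent fair coin, and set $Y(z,m)=\mathbf 1\{m=M(z)\}$. Each $Y(z,m)$ is zero almost surely, so every independence assumption stated for fixed $m$ holds. Since $Y=1$, the mediation formula returns $0$, whereas $\tau^t_{\rm ACME}(1)=1$. The classical calculation therefore needs an additional argument for continuous mediators.

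Zeng et al. use discretization for that purpose. Here inequality (A.1) does the same work. It uses only separability of the path space, so under (3.1) the proof applies unchanged to mediators in any complete separable metric space.

## Appendix

### A.1. Proof of Theorem 1

Fix $z,z'$ and a countable dense set $D\subset C[0,t]$. Put $N=M(z')$ and $V=E\{Y(z,N)\mid Z,X,N\}$. By Assumption 1, for each $d\in D$ there is a measurable function $h_d$ with

$$
E\{Y(z,d)\mid Z,X,N\}=h_d(X,N).
$$

By (R1), $|Y(z,N)-Y(z,d)|\le A\|N-d\|$. Conditioning on $(Z,X,N)$ gives, almost surely and for all $d\in D$ at once,

$$
V\ \le\ h_d(X,N)+A\|N-d\|\ \le\ V+2A\|N-d\|. \tag{A.1}
$$

Since $D$ is dense, taking the infimum over $d$ yields

$$
V=G(X,N),\qquad\text{where}\quad G(x,m)=\inf_{d\in D}\{h_d(x,m)+A\|m-d\|\}. \tag{A.2}
$$

We set $G=0$ where the infimum is $-\infty$. The function $G$ is measurable because $D$ is countable. Since $N\perp\!\!\!\perp Z\mid X$ and $N=M$ on $\{Z=z'\}$, the law of $N$ given $(Z,X)$ is $F_{z'}(\cdot\mid X)$. Therefore

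$$
E\{Y(z,M(z'))\mid Z,X\}=\int G(X,m)\,F_{z'}(dm\mid X). \tag{A.3}
$$

*Part (a).* Take $z'=z$. The right side of (A.3) does not involve $Z$, so by (R2),

$$
E\{Y(z,M(z))\mid X\}=E\{Y(z,M(z))\mid Z=z,X\}=E(Y\mid Z=z,X).
$$

Average over $X$ and subtract the case $z=0$ from the case $z=1$.

*Part (b).* On $\{Z=z'\}$ we have $N=M$, so (3.1) and Assumption 1 give

$$
h_d(X,N)=E\{Y(z,d)\mid Z,X,M\}=E\{Y(z,d)\mid X\}.
$$

The two outer terms are functions of $(X,N)$, and $P(Z=z'\mid X,N)=P(Z=z'\mid X)>0$. They therefore agree almost surely on the whole sample space, and we may choose $h_d(x,m)=E\{Y(z,d)\mid X=x\}$.

With this choice, $G$ is $A$-Lipschitz in $m$ and is the same function for $z'=0$ and $z'=1$. Equation (A.2) with $z'=z$, read on $\{Z=z\}$, says that $G$ is a version of $E(Y\mid Z=z,X=x,M=m)$. Average (A.3) over $X$ and subtract the case $z'=0$ from the case $z'=1$. This gives the ACME formula for $G$.

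Finally, by (R2), for $F_X$-almost every $x$ any other version agrees with $G(x,\cdot)$ almost everywhere under $F_z(\cdot\mid x)$. If that version is continuous, they agree on the support of this law, which has full measure under $F_{1-z}(\cdot\mid x)$ by (R3). If the two laws are mutually absolutely continuous, they have the same null sets. In either case the integrals are unchanged. ∎

### A.2. Proof of Proposition 1

*Regularity.* The only mediator paths are $0$ and $a$. Both are smooth and have positive probability in each arm. The outcome in Model I is Lipschitz in the $L^2$ norm with constant $\max|b|$, by the Cauchy–Schwarz inequality. The outcome in Model II does not depend on $m$. Integrability holds because the sample space is finite.

*Assumption 1.* All potential mediators and outcomes are functions of $U$, which is independent of $Z$.

*Assumption 2.* This holds for every $\varepsilon$. In Model I, the outcome increments at a fixed $m$ are nonrandom. In Model II there are two cases.

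- If $s>0$, then $(Z,\mathbf M^s)$ determines $W_Z$ and hence $U$. Both increments are then conditionally constant.
- If $s=0$, the increments are $b(\Delta)W_z$ and $a(\Delta)W_{z'}$. One of them is identically zero, because $a(\Delta)b(\Delta)=0$.

The baseline independence used in the original proof also holds, since both processes start at zero.

By Section 2, the two models have the same realized processes. The pair $(\tau^1_{\rm ACME}(z),\tau^1_{\rm ANDE}(z))$ equals $(1/3,0)$ in Model I and $(0,1/3)$ in Model II, so neither effect is a function of the observed law. ∎
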